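# Corruption-tolerant linear contextual bandits without regular contexts

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear contextual bandits against the adversary of Kapoor, Patel and Kar (2019), who sees the pulled arm and its reward and may corrupt an $\eta$ fraction of every prefix of the play. Their regret bound requires well-conditioned contexts and a known bound on $\eta$. Without conditioning, the best known guarantee linear in $\eta$ is $\tilde O(d\sqrt T+d\eta T)$, and it also requires knowing $\eta$. We show that for i.i.d. context sets from an arbitrary unknown distribution, the minimax regret is $\tilde\Theta(\sqrt{kdT}+\min\{1,k\eta\}T)$, and that it is attainable without knowing $\eta$. Here $k$ bounds the rank of a single context set, so it is at most the number of arms on offer. With a bounded number of arms, the corruption term is $O(\eta T)$, with no dimension or logarithmic factors. The optimal algorithm takes time exponential in $d$. A polynomial-time version attains $\tilde O(\sqrt{kdT}+\sqrt{kd}\,\eta T)$, again without knowing $\eta$. We also show that the factor $d$ returns if either the i.i.d. assumption or the prefix constraint is dropped.

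**Keywords** Robust learning · Linear contextual bandits · Minimax regret

## 1 Introduction

Recommendation and advertising systems learn from feedback that other parties have reason to falsify. Three features of these applications shape the guarantee one would want.

**Few items, many features:** a user is shown one of a handful of candidates, each described by a long feature vector. A bound that multiplies the corruption rate by the dimension is then vacuous even for rare corruption.

**Uneven traffic:** some kinds of users and items are much rarer than others, so the contexts need not be well conditioned.

**Persistent fraud of unknown size:** a network of bots controls a small share of the traffic, and the platform does not know that share.

Kapoor et al. (2019) model such fraud by an adaptive adversary that has, at every time, corrupted at most an $\eta$ fraction of the rounds so far. For rewards bounded by $B$, their main result on this model (their Theorem 7) states a regret bound of
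$$O\big(d\sqrt{T\log T}\big)+\eta BT. \tag{1}$$
The algorithm is given a bound on $\eta$. The contexts must also be *subset regular*: however arms are selected from them, every large subset of the selection must be well conditioned. The example offered for this condition is a constant number of i.i.d. Gaussian arms.

We show that i.i.d. contexts need no regularity, and that $\eta$ need not be known. For a constant number of arms with any joint distribution on the unit ball, we obtain regret
$$O\big(d^{3/4}\sqrt{T\log T}+\eta BT\big),$$
where $3/4$ may be replaced by any constant above $1/2$. This is a special case of a bound that is minimax optimal up to logarithmic factors in the dimension, the rank of the context sets, the horizon and the corruption rate. It also covers *uncorrupted regret*, whose analysis for linear bandits Kapoor et al. left open.

### 1.1 Organization

Section 2 compares our results with earlier work and Sect. 3 fixes notation. Section 4 gives the model and the lower bounds. Section 5 presents two algorithms and their guarantees, and Sect. 6 lists open questions. All proofs are in the appendices.

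## 2 Related works and our contributions

The table lists guarantees against the adversary above, for $B=1$ and without logarithmic factors.

| Source | Contexts | Needs $\eta$ | Regret |
|---|---|---|---|
| Kapoor et al. (2019) | subset regular | yes | $d\sqrt T+\eta T$ (but see Sect. 4.5) |
| Bogunovic et al. (2021) | $\lambda_0$-diverse | no | $(\sqrt{dT}+\eta T)/\lambda_0$ |
| He et al. (2022) | arbitrary | yes | $d\sqrt T+d\eta T$ |
| Theorem 2 (exponential time) | any i.i.d. | no | $\sqrt{kdT}+k\eta T$ |
| Theorem 3 (polynomial time) | any i.i.d. | no | $\sqrt{kdT}+\sqrt{kd}\,\eta T$ |
| Theorem 1 (lower bound) | i.i.d. | even if known | $\sqrt{kdT}+\min\{1,k\eta\}T$ |

Here $\lambda_0$ is a lower bound on the least eigenvalue of a second-moment matrix, so $1/\lambda_0\ge d$ for arms in the unit ball.

### 2.1 Adversaries with a total budget

Following Lykouris et al. (2018), most work bounds only the total corruption $C$. Against an adversary that sees the pulled arm, He et al. (2022) obtain $\tilde O(d\sqrt T+dC)$ for known $C$, matching a lower bound of Bogunovic et al. (2021). Di and Gu (2026) prove the same rate for adversarial rewards on a fixed arm set. He et al. also show that if $C$ is unknown, optimal regret on clean data forces linear regret once $C$ is much larger than $\sqrt T$.

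We show that both obstacles, the factor $d$ and the need to know the budget, disappear when the budget holds on every prefix and the contexts are i.i.d. Proposition 2 shows that removing the factor $d$ requires both conditions.

### 2.2 Weaker adversaries and misspecification

Wei et al. (2022), Hanna et al. (2023) and Liu et al. (2024) give guarantees against adversaries that commit before seeing the arm. Chen et al. (2021) allow arbitrary contexts and obtain a dimension-free leading term, but their corrupted rounds are chosen by coin tosses. Our adversary chooses its rounds after seeing the arm and the reward.

Algorithms that adapt to misspecification (Foster et al. 2020) can handle such an adversary, as Liu et al. (2024) observe. They pay for the root mean square of the corruptions, which is of order $\sqrt\eta$ instead of $\eta$.

### 2.3 Techniques

Several of our tools come from earlier work.

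- Phased elimination within stochastic context sets appears in Ruan et al. (2021).
- Lattimore et al. (2020) show that elimination on a fixed arm set adapts to unknown misspecification.
- The total exploration we give an arm is that of inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020).
- Our first estimator is a min-max tournament in the style of Birgé (2006) and Audibert and Catoni (2011). Its analysis uses sensitivities (Langberg and Schulman 2010).
- Our second estimator combines the weights of He et al. (2022) with the uncertainty sampling of Zanette et al. (2021).

Our contribution is an analysis that lets the adversary remove the best arm from some context sets. We show that the average loss from these removals scales with the rank instead of the dimension, and that only a few phases incur it.

## 3 Notation

We write $\|x\|_V=\sqrt{x^\top Vx}$, $(a)_+=\max\{a,0\}$, and $e_1,\dots,e_d$ for the standard basis. The letter $c$ denotes a positive absolute constant that may change between occurrences. Logarithms are natural unless a base is shown. Throughout, $T\ge2$ and
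$$D=48\,d\log(3T).$$
Let $\psi(z)=\max\{-1,\min\{1,z\}\}$, and for $\tau>0$ let
$$h_\tau(z)=z\,\psi(z/\tau)=\min\{z^2/\tau,\ |z|\}.$$

Let $S\subset\mathbb R^d$ be finite and nonempty, with a span of dimension at most $k$. A *design* for $S$ is a distribution $\pi_S$ on $S$ such that $\Sigma_S=\mathbb E_{y\sim\pi_S}yy^\top$ has range $\operatorname{span}S$ and
$$x^\top\Sigma_S^+x\le2k\qquad\text{for all }x\in S.$$
Here $\Sigma_S^+$ is the pseudoinverse. Designs exist by the theorem of Kiefer and Wolfowitz (1960) and can be computed in polynomial time (Lattimore and Szepesvári 2020, Chap. 21). We fix one for each $S$.

## 4 Robust linear contextual bandits

### 4.1 Problem setting

In round $t$ the player receives a finite nonempty set $A_t$ of vectors in the unit ball of $\mathbb R^d$. It is drawn from an unknown distribution $\mathcal D$, independently of everything that happened earlier. We assume $\dim\operatorname{span}A_t\le k$, where $1\le k\le d$. With at most $K$ arms per round one may take $k=\min\{K,d\}$. Nothing else is assumed about $\mathcal D$. We write $\mathbb E_A$ for expectation over a fresh $A\sim\mathcal D$.

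The player pulls $x_t\in A_t$ and observes
$$r_t=\langle w^*,x_t\rangle+\epsilon_t+b_t,\qquad\|w^*\|_2\le1.$$
Given the past, $A_t$ and $x_t$, the noise $\epsilon_t$ is centered and 1-sub-Gaussian. By rescaling, a noise level $\sigma>1$ multiplies only the corruption-free terms of our bounds by $\sigma$.

### 4.2 Adversary model

The adversary chooses $b_t$ after seeing the past, $A_t$, $x_t$ and $\epsilon_t$.

An *$(\eta,B)$-adversary* has $b_s\neq0$ in at most $\eta(t+1)$ of the first $t$ rounds, for every $t$, and the clean and corrupted rewards lie in $[-B,B]$. This is the adaptive adversary of Kapoor et al. (2019), with bounded rewards.

More generally, an adversary is *$\alpha$-limited* if, with probability at least $1-1/T$,
$$\sum_{s\le t}|b_s|\le\alpha t\qquad\text{for all }t\le T. \tag{2}$$
An $(\eta,B)$-adversary is $4\eta B$-limited. If only the number of corruptions is constrained, the player can clip rewards at $B=1+\sqrt{2\log(2T^2)}$. With probability $1-1/T$ no clean reward exceeds this level, so the resulting adversary is again $4\eta B$-limited.

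### 4.3 Notions of regret

The *uncorrupted regret* and the *regret* are
$$\bar R^*_T=\mathbb E\sum_{t\le T}\Big(\max_{x\in A_t}\langle w^*,x\rangle-\langle w^*,x_t\rangle\Big),\qquad \bar R_T=\bar R_T^*-\mathbb E\sum_{t\le T}b_t.$$
The bound (1) concerns $\bar R_T$. Against an $(\eta,B)$-adversary, $|\bar R_T-\bar R^*_T|\le4\eta BT$, so it suffices to bound $\bar R^*_T$.

### 4.4 A minimax regret lower bound

**Theorem 1** *Let $2\le k\le d$, $T\ge d^2$ and $\eta\in[0,1]$. For every policy, even one that knows $\eta$ and $\mathcal D$, there are an instance with rewards in $\{-1,1\}$ and an $(\eta,1)$-adversary such that*
$$\bar R_T\ge\bar R_T^*\ge c\left(\sqrt{kdT}+T\min\Big\{1,\ \eta\Big(1+\frac k{\log T}\Big)\Big\}\right).$$

### 4.5 Data hardness

One might hope that regular contexts remove the factor $k$, as (1) suggests. The hypothesis of (1) is as follows. For $t\ge T_0$ and any selection $x_s\in A_s$, $s\le t$, every $\eta t$ of the selected arms have a Gram matrix $\sum_sx_sx_s^\top$ with largest eigenvalue at most $\Lambda_t$. Every $(1-\eta)t$ of them have a Gram matrix with smallest eigenvalue at least $16\Lambda_t$.

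**Proposition 1** *Let $d\ge2$ and $\eta=1/(68d)$. There is a sequence of context sets, each with at most $d$ arms, that satisfies this hypothesis with $T_0=2d$ and has the following property. Every policy has $\bar R_T\ge cT/\log T$ for some $w^*$ and some $(\eta,1)$-adversary.*

Take $T=d^a$ for a large constant $a$ and let $d\to\infty$. Then (1) is $o(T/\log T)$, even if its hidden constant is polynomial in $d$. So, without a restriction on the number of arms, no algorithm attains (1) under subset regularity alone. The proposition does not contradict (1) for a bounded number of arms.

The next result shows that the factor $d$ of He et al. (2022) is unavoidable just outside our model, even with two arms.

**Proposition 2** *Let $d\ge4$ and $C\ge1$ be integers and let $T\ge4d^2C$. With at most two arms per round, every policy can be forced to have uncorrupted regret at least $dC/12$ in each of these settings:*

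1. *i.i.d. contexts, horizon $T$, and an adversary that may corrupt any $C$ rounds;*
2. *arbitrary contexts, horizon $2T$, and a $(C/T,1)$-adversary.*

## 5 Front-loaded elimination

### 5.1 The template

An arm pulled with probability $p$ can have all its rewards corrupted at rate $p$, so exploring at a low rate is unsafe. We instead explore each arm at a high rate for as long as we can afford, and then discard it permanently. Exploration then takes place early, while the prefix constraint keeps the adversary's budget small.

Time is divided into consecutive phases $P_1,P_2,\dots$ of lengths $n_1,n_2,\dots$, and play stops after round $T$. In phase $j$ only arms in a subset $S_j(A_t)\subseteq A_t$ are pulled, starting from $S_1(A)=A$. Each phase produces an estimate $\hat w_j$ and a *tolerance* function $u_j(A)>0$. These define
$$S_{j+1}(A)=\Big\{x\in S_j(A):\ \langle\hat w_j,x\rangle\ge\max_{y\in S_j(A)}\langle\hat w_j,y\rangle-2u_j(A)\Big\}. \tag{3}$$
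The stored rules are applied in order to each arriving set, so no arm needs to appear twice.

### 5.2 FLE-L1: a minimax-optimal algorithm

> **Algorithm 1: FLE-L1**
>
> **Input:** $d,k,T$ and an integer $L\ge2$.
>
> Set $G=\lceil\sqrt{kDT/L}\,\rceil$, $Q=14kd$, $n_j=GL^{j-1}$, $G_j=\min\{G,Q\sqrt{Dn_j}\}$ and $\tau_j=G_j/n_j$. Let $\mathcal N$ be a $(1/T)$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(3T)^d$.
>
> In phase $j$:
>
> 1. In each round, draw $x_t$ from the design for $S_j(A_t)$.
> 2. Choose $\hat w_j\in\arg\min_{w\in\mathcal N}\max_{w'\in\mathcal N}Z_j(w,w')$, where
> $$Z_j(w,w')=\sum_{t\in P_j}\psi\Big(\frac{\langle w'-w,x_t\rangle}{\tau_j}\Big)\Big(r_t-\frac{\langle w+w',x_t\rangle}2\Big).$$
> 3. Apply (3) with $u_j(A)=\tau_j+\max_{x\in S_j(A)}s_j(x)$, where
> $$s_j(x)=\sup\Big\{|\langle v,x\rangle|:\ \|v\|_2\le2,\ \sum_{t\in P_j}|\langle v,x_t\rangle|\le\frac{G_j}{kd}\Big\}.$$

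Each reward enters $Z_j$ with a coefficient of magnitude at most one, however unusual its arm is. This keeps the dimension out of the corruption term. The function $s_j$ enlarges the tolerance on rarely seen arms, which protects them in the early phases.

**Theorem 2 (main result)** *For every $\mathcal D$, every $\alpha\ge0$ and every $\alpha$-limited adversary, FLE-L1 satisfies*
$$\bar R^*_T\le c\Big(1+\frac{\log d}{\log L}\Big)\Big(\sqrt{LkdT\log T}+k\alpha T\Big).$$

Taking $L=2$ and $L=\lceil d^{2\gamma}\rceil+1$ gives the following.

**Corollary 1** *Let $\gamma\in(0,1]$. Against every $(\eta,B)$-adversary, and without knowledge of $\eta$ or $B$, the two choices of $L$ bound both $\bar R_T^*$ and $\bar R_T$ by*
$$c\log(2d)\Big(\sqrt{kdT\log T}+k\eta BT\Big)\quad\text{and}\quad\frac c\gamma\Big(d^{\gamma}\sqrt{kdT\log T}+k\eta BT\Big),$$
*respectively.*

For $B=1$, the first bound and the trivial bound $2T$ match Theorem 1 up to logarithmic factors. For $k=O(1)$ and $\gamma=1/4$, the second is the bound stated in Sect. 1. Its dependence on $\eta T$ is then optimal up to a constant.

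### 5.3 FLE-LS: a polynomial-time algorithm

Searching the net takes time $T^{O(d)}$. We now replace it by weighted least squares. In phase $j$, for a positive definite matrix $V$, let
$$q_V(A)=\max_{x\in S_j(A)}\|x\|_{V^{-1}},\qquad\omega_V(A)=\min\{1,\ \theta_j/q_V(A)\}.$$

> **Algorithm 2: FLE-LS**
>
> **Input:** $d,k,T$.
>
> Set $G=\lceil\sqrt{kDT}\,\rceil$, $n_j=2^jG$, $\tau_j=2^{-j}$ and $\theta_j=\sqrt{D/n_j}$.
>
> In phase $j$, start from $V=DI$.
>
> 1. In each round of the first half, pull an arm $x_t$ attaining $q_V(A_t)$, set $\omega_t=\omega_V(A_t)$, and add $\omega_tx_tx_t^\top$ to $V$. Call the final matrix $\bar V$.
> 2. In each round of the second half, draw $x_t$ from the design for $S_j(A_t)$ and set $\omega_t=\omega_{\bar V}(A_t)$.
> 3. Set $W=DI+\sum_{t\in P_j}\omega_tx_tx_t^\top$ and $\hat w_j=W^{-1}\sum_{t\in P_j}\omega_tr_tx_t$.
> 4. Apply (3) with $u_j(A)=\tau_j/\omega_{\bar V}(A)$.

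This algorithm needs no regularity, but benefits from it when present. Call $\mathcal D$ *$\kappa$-regular* if there is $\nu>0$ such that every unit vector $v$ satisfies
$$\mathbb E_A\min_{x\in A}|\langle v,x\rangle|\ge\nu,\qquad\mathbb E_A\exp\Big(\max_{x\in A}\frac{\langle v,x\rangle^2}{\kappa^2\nu^2}\Big)\le2.$$

**Theorem 3** *FLE-LS runs in time polynomial in $d$, $T$ and the number of arms. It satisfies*
$$\bar R^*_T\le c\Big(\sqrt{kdT}\log^{3/2}T+\sqrt k\,\beta T\Big)$$
*with each of the following values of $\beta$:*

- *(a) $\beta=\alpha\sqrt{d\log T}$, for any $\mathcal D$ and any $\alpha$-limited adversary;*
- *(b) $\beta=B\sqrt\eta$, for any $\mathcal D$ and any $(\eta,B)$-adversary;*
- *(c) $\beta=\kappa\eta B\sqrt{\log T}$, for $\kappa$-regular $\mathcal D$ and any $(\eta,B)$-adversary with $\kappa^2\eta B^2\le1$.*

Up to logarithms, part (a) improves both terms of the bound of He et al. (2022) by a factor $\sqrt{d/k}$, and it does so without knowing the budget. Part (b) is the type of rate known from misspecification.

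Part (c) covers $K$ independent Gaussian arms normalized to unit length, for which $\kappa$ is bounded in terms of $K$ alone. On the example of Kapoor et al., we thus obtain $\tilde O(\sqrt{dT}+\eta BT)$ in polynomial time whenever $\eta B^2$ is below a constant.

## 6 Discussion and future work

With i.i.d. contexts and a budget on every prefix, the cost of adaptive corruption is governed by the rank of one context set. Three questions remain open.

1. Can the term $k\eta T$ be attained in polynomial time for every $\mathcal D$? Theorem 3(a) loses a factor $\sqrt{d/k}$.
2. Is the factor $\log d$ in the first bound of Corollary 1 necessary?
3. Our lower bound $\sqrt{kdT}$ uses $2^k$ arms. With only $K$ arms, can a corruption term $K\eta T$ be combined with a corruption-free term $\sqrt{dT\log K}$?

## A Proofs from Sect. 4

**Proof of Theorem 1** We prove each of the two terms separately, which suffices. Clean rewards take values $\pm1$ with mean $\langle w^*,x_t\rangle$. The noise is then 1-sub-Gaussian by Hoeffding's lemma.

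*The first term.* We apply the usual hypercube argument (Lattimore and Szepesvári 2020, Chap. 24) in blocks, with no corruption. Take $m=\lfloor d/k\rfloor$ disjoint blocks of $k$ coordinates. The context set is $\{\pm k^{-1/2}\}^k$, placed on a uniformly random block. The $mk$ coordinates of $w^*$ in the blocks are independent uniform signs times $\Delta=\frac14\sqrt{mk/T}$, and the others are zero. Since $T\ge d^2$, we have $\|w^*\|_2\le1/4$.

The KL divergence between $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most $\frac43(\mu-\mu')^2$. Flipping one sign therefore changes the law of the history by KL divergence at most
$$\frac Tm\cdot\frac43\cdot\frac{4\Delta^2}k=\frac13.$$
By Pinsker's inequality, the total variation distance is below $1/2$. The current block is independent of the past, so each of its coordinates is played with the wrong sign with probability at least $1/4$. A wrong sign costs $2\Delta/\sqrt k$. Since $mk\ge d/2$, the average regret is at least $T\sqrt k\Delta/2\ge\sqrt{kdT}/12$.

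*The second term.* Let $E=\{e_1,\dots,e_k\}$. We treat any fixed sequence of nonempty sets $A_t\subseteq E$ with $A_t=E$ in at least $T/2$ rounds. The constant sequence gives the theorem. Put
$$p=\min\Big\{1,\frac{1+\log T}k\Big\},\qquad\Delta=\min\Big\{1,\frac{\eta}{400p}\Big\},$$
and let instance $i$ have $w^*=\Delta e_i$.

First consider an adversary with no budget. Whenever $e_i$ is pulled and yields $+1$, it flips the reward with probability $\Delta/(1+\Delta)$. Each pull of $e_i$ is then corrupted with probability $\Delta/2$, and every observed reward is a fair sign. The law of the player's view does not depend on $i$.

Let $N_i(t)$ count the pulls of $e_i$ up to time $t$, and let $f_i=\max_{t\le T}N_i(t)/t$. We have $f_i\le1$ and $f_i\le\sum_{s:\,x_s=e_i}1/s$. Hence $\frac1k\sum_if_i\le p$ on every history, and at most $k/16$ indices have $f_i>16p$.

Let $F(t)$ count the flips up to time $t$ in instance $i$. The process
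$$Y_t=44^{F(t)}\exp\big(-43\Delta N_i(t)/2\big)$$
is a nonnegative supermartingale with $Y_0=1$. Suppose $f_i\le16p$ and $F(t)>\eta t$ for some $t$. Then $F(t)\ge1$ and
$$43\Delta N_i(t)/2\le344\Delta pt\le\eta t<F(t),$$
so $Y_t\ge44/e>16$. By Ville's inequality this has probability at most $1/16$. Averaged over $i$, the probability that $F(t)>\eta t$ for some $t$ is therefore at most $1/8$.

The actual adversary behaves in the same way, but skips any flip that would make $F(t)>\eta t$. The two games coincide unless such a flip occurs. On every history, the number of rounds with $A_t=E$ and $x_t\ne e_i$ is at most $T$, and its average over $i$ is at least $T/4$. So some instance has
$$\bar R^*_T\ge\Delta(T/4-T/8)=\Delta T/8.$$
Flips only lower rewards, so $\bar R_T\ge\bar R_T^*$. ∎

**Proof of Proposition 1** Take $k=d$. Offer $E$ in odd rounds, and cycle through $\{e_1\},\dots,\{e_d\}$ in even rounds. For $t\ge2d$, any selection from the first $t$ sets contains each $e_i$ at least $\lfloor t/(2d)\rfloor\ge t/(4d)=17\eta t$ times.

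Any $\eta t$ selected arms have largest eigenvalue at most $\eta t$. Removing $\eta t$ arms leaves smallest eigenvalue at least $16\eta t$. So the hypothesis holds with $\Lambda_t=\eta t$. The second part of the previous proof applies to this sequence, with $\Delta\ge c/\log T$. ∎

**Proof of Proposition 2** We spread the arm-hiding argument of Bogunovic et al. (2021) over contexts. Let $A_t=\{e_d,e_{I_t}\}$ with $I_t$ uniform on $\{1,\dots,d-1\}$, and let there be no noise. Let $N_i$ be the total number of pulls of $e_i$.

Consider $w^*=e_d/3$ with no corruption. If $\mathbb EN_i\ge C/2$ for all $i<d$, the regret is at least $(d-1)C/6\ge dC/12$.

Otherwise, some $i<d$ has $\mathbb P(N_i\le C)\ge1/2$. Take $w^*=e_d/3+2e_i/3$, and let the adversary replace the first $C$ rewards of $e_i$ by zero. The probability of $\{N_i\le C\}$ is unchanged. By Chebyshev's inequality, $e_i$ is offered at least $T/(2d)\ge2dC$ times with probability at least $3/4$. The regret is thus at least $\frac14\cdot\frac13(2dC-C)\ge dC/12$.

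For the second setting, precede this game by $T$ rounds with $A_t=\{0\}$. ∎

## B Proofs from Sect. 5

### B.1 Two general lemmas

Let $J$ be the phase containing round $T$, and fix a reference vector $w$ in the unit ball. For $j<J$ define
$$\delta_j(A)=\max_{x\in S_j(A)}|\langle\hat w_j-w,x\rangle|,\qquad U_j=\mathbb E_Au_j(A),\qquad\ell_j=\mathbb E_A\big(\delta_j(A)-u_j(A)\big)_+.$$
These are determined by the first $j$ phases. Set $U_j=\ell_j=0$ for $j\ge J$. Let $R(w)$ be the uncorrupted regret of the pulled arms, evaluated with $w$ in place of $w^*$.

**Lemma 1** *For every event $\mathcal E$ and every deterministic index $i\ge1$,*
$$R(w)\le2n_1+2T\,\mathbb P(\mathcal E^c)+4\sum_{j<J}n_{j+1}\mathbb EU_j+4T\,\mathbb EU_i+2T\sum_{j\le i}\mathbb E[\ell_j\mathbb 1_{\mathcal E}].$$

*Proof* Fix $A$ and omit it from the notation. Let $x^*$ maximize $\langle w,\cdot\rangle$ on $S_j$, with value $\mu_j$. Let $y$ maximize $\langle\hat w_j,\cdot\rangle$ on $S_j$, so that $y\in S_{j+1}$. If $x^*$ is discarded, then $\langle w,x^*-y\rangle\le2\delta_j-2u_j$. In all cases, therefore,
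$$\mu_j-\mu_{j+1}\le2(\delta_j-u_j)_+.$$
Moreover, every $x\in S_{j+1}$ satisfies
$$\mu_j-\langle w,x\rangle\le2\delta_j+2u_j\le4u_j+2(\delta_j-u_j)_+.$$
Adding these inequalities shows that every $x\in S_{m+1}$ satisfies
$$\mu_1-\langle w,x\rangle\le4u_m+2\sum_{j\le m}(\delta_j-u_j)_+.$$

Consider a round in phase $j'\ge2$ and put $m=\min\{j'-1,i\}$. The pulled arm lies in $S_{m+1}(A_t)$, and $A_t$ is independent of the past. Given the past, the expected regret of the round is thus at most
$$\min\Big\{2,\ 4U_m+2\sum_{j\le m}\ell_j\Big\}\le2\cdot\mathbb 1_{\mathcal E^c}+4U_m+2\sum_{j\le i}\ell_j\mathbb 1_{\mathcal E}.$$
Take expectations and sum over rounds. Phase 1 costs at most $2n_1$. ∎

**Lemma 2** *For $x\in S$, $v\in\mathbb R^d$, $\tau>0$ and $y\sim\pi_S$,*

1. $|\langle v,x\rangle|\le2k\,\mathbb E|\langle v,y\rangle|$;
2. $\langle v,x\rangle^2\le2k\,\mathbb E\langle v,y\rangle^2$;
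3. $|\langle v,x\rangle|\le\tau+2k\,\mathbb Eh_\tau(\langle v,y\rangle)$.

*Proof* Put $g=x^\top\Sigma_S^+y$ and $z=\langle v,y\rangle$. Then $\langle v,x\rangle=\mathbb E[gz]$, $|g|\le2k$ and $\mathbb Eg^2\le2k$. This gives the first two claims.

For the third, we have $|gz|\le\tau g^2/(8k)+2kh_\tau(z)$. When $|z|>\tau$ this follows from $|g|\le2k$, and otherwise from the AM–GM inequality. Take expectations. ∎

### B.2 Analysis of FLE-L1

If $T<LkD$, Theorem 2 follows from $\bar R_T^*\le2T$. So assume $T\ge LkD$. Then
$$kd\le G_j\le G\le\min\{n_j,T\},\qquad G\le2\sqrt{kDT/L}.$$
As reference vector take $w^\circ\in\mathcal N$ with $\|w^\circ-w^*\|_2\le1/T$, so that $\bar R_T^*\le R(w^\circ)+2$.

Given the earlier phases, the arms of phase $j$ are i.i.d. Call their law $p_j$, and put
$$H_j(v)=\sum_{t\in P_j}h_{\tau_j}(\langle v,x_t\rangle),\qquad\zeta_j=\alpha+D/G_j.$$

**Lemma 3** *There is an event $\mathcal E$ of probability at least $1-2/T$ on which the following hold for all $j<J$:*

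1. $\ell_j\le104k\zeta_j$;
2. $\ell_j=0$ *if* $\tau_j\ge96k^2d^2\zeta_j$.

*Proof* Fix $j$ and write $n,\tau,H,Z$ for $n_j,\tau_j,H_j,Z_j$. All sums are over $t\in P_j$.

*Concentration.* Fix $v\in\mathcal N-w^\circ$ and let $\psi_t=\psi(\langle v,x_t\rangle/\tau)$. Note that $\tau\sum\psi_t^2\le H(v)$. Sub-Gaussianity gives
$$\mathbb E\exp\Big(\frac\tau2\sum\psi_t\epsilon_t-\frac{\tau^2}8\sum\psi_t^2\Big)\le1.$$
Hence, except with probability $e^{-D}$,
$$\sum\psi_t\epsilon_t\le H(v)/4+2D/\tau. \tag{4}$$

Next let $\bar h(v)=\mathbb E_{y\sim p_j}h_\tau(\langle v,y\rangle)$. The terms of $H(v)$ are conditionally i.i.d. and lie in $[0,2]$. Since $e^{-a}\le1-a/2$ on $[0,1]$, we get $\mathbb E\exp(n\bar h(v)/4-H(v)/2)\le1$. Hence, except with probability $e^{-D}$,
$$n\bar h(v)\le2H(v)+4D. \tag{5}$$

Let $\mathcal E$ be the event that (2) holds and that (4) and (5) hold for all $j<J$ and $v\in\mathcal N-w^\circ$. Then
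$$\mathbb P(\mathcal E^c)\le1/T+2T(3T)^de^{-D}\le2/T.$$
We work on $\mathcal E$ from now on.

*The tournament.* Write $r_t=\langle w^\circ,x_t\rangle+\epsilon_t+b_t'$. The phase ends by time $2n$, so (2) gives $\sum|b_t'|\le2\alpha n+n/T$. For $v\in\mathcal N-w^\circ$, (4) yields
$$Z(w^\circ,w^\circ+v)=\sum\psi_t(\epsilon_t+b_t')-\frac{H(v)}2\le3\zeta_jn-\frac{H(v)}4. \tag{6}$$
Here we used $D/\tau=Dn/G_j$ and $1/T\le D/G_j$.

In particular, $\max_{w'}Z(w^\circ,w')\le3\zeta_jn$. The choice of $\hat w_j$ then gives $Z(\hat w_j,w^\circ)\le3\zeta_jn$. Since $Z$ is antisymmetric, $Z(w^\circ,\hat w_j)\ge-3\zeta_jn$. Applying (6) to $\hat v=\hat w_j-w^\circ$, we obtain
$$H(\hat v)\le24\zeta_jn. \tag{7}$$

*First claim.* By (5), (7) and $D\le\zeta_jn$, we have $\bar h(\hat v)\le52\zeta_j$. Since $u_j\ge\tau$, Lemma 2(3) gives $\ell_j\le2k\bar h(\hat v)\le104k\zeta_j$.

*Second claim.* The hypothesis and (7) give $H(\hat v)\le G_j/(4k^2d^2)$. Split the terms $|\langle\hat v,x_t\rangle|$ at $\tau$, and apply Cauchy–Schwarz to the small ones. Since $n\tau=G_j$,
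$$\sum|\langle\hat v,x_t\rangle|\le H(\hat v)+\sqrt{n\tau H(\hat v)}\le\frac{G_j}{kd}.$$
So $\hat v$ is feasible in the definition of $s_j$. Hence $\delta_j(A)\le u_j(A)$ for every $A$. ∎

**Lemma 4** *For every $j$, $\mathbb EU_j\le7\tau_j$.*

*Proof* Let $j<J$ and $n=n_j$, and condition on the earlier phases. Lemma 2(1) gives
$$U_j\le\tau_j+2k\,\mathbb E_{y\sim p_j}s_j(y).$$
Let $y_1,\dots,y_n$ be the arms of the phase and let $y_{n+1}$ be an independent draw from $p_j$. With the convention $0/0=0$, define
$$\chi_a=\sup_v\frac{|\langle v,y_a\rangle|}{\sum_{b\le n+1}|\langle v,y_b\rangle|}.$$

The vectors $(\langle v,y_a\rangle)_{a\le n+1}$ form a subspace of $\ell_1^{n+1}$ of dimension at most $d$. By Auerbach's lemma, it has a basis of unit vectors $z^1,z^2,\dots$ in which every unit vector has coefficients in $[-1,1]$. Hence $\chi_a\le\sum_m|z^m_a|$, and so $\sum_a\chi_a\le d$. Exchangeability gives $\mathbb E\chi_{n+1}\le d/n$.

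Any $v$ feasible in the definition of $s_j$ satisfies $\sum_{b\le n+1}|\langle v,y_b\rangle|\le G_j/(kd)+2$. Therefore $s_j(y_{n+1})\le(G_j/(kd)+2)\chi_{n+1}$. Using $G_j\ge kd$,
$$\mathbb EU_j\le\tau_j+\frac{2G_j+4kd}n\le7\tau_j.\qquad∎$$

**Proof of Theorem 2** Put $\zeta=\alpha+D/G$ and $M=2+4\log_LQ$. Since $Q\le14d^2$, we have $M\le c(1+\log d/\log L)$. We apply Lemma 1 with the event of Lemma 3 and the first index $i$ such that $\tau_i\le\zeta$.

*Loss from discarding best arms.* Call phase $j$ *risky* if $\tau_j<96k^2d^2\zeta_j$. On $\mathcal E$, only risky phases have $\ell_j>0$.

Every risky phase has $\zeta_j\le2\zeta$. This is clear if $G_j=G$. Otherwise $G_j=Q\sqrt{Dn_j}$, so $\tau_j=196k^2d^2D/G_j$, and being risky forces $D/G_j<\alpha$.

A risky phase thus has $\tau_j<Q^2\zeta$, and $\ell_j\le208k\zeta$ on $\mathcal E$. The numbers $\tau_j$ shrink by a factor of at least $\sqrt L$ per phase, and they exceed $\zeta$ for $j<i$. So at most $M$ phases $j\le i$ are risky, and
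$$\sum_{j\le i}\mathbb E[\ell_j\mathbb 1_{\mathcal E}]\le208Mk\zeta.$$

*Cost of exploration.* By Lemma 4, $\mathbb EU_i\le7\zeta$ and $n_{j+1}\mathbb EU_j\le7LG_j$. The terms $G_j<G$ form a geometric sequence with ratio $\sqrt L$, so they sum to at most $4G$. If $G_j=G$ and $j<J$, then $Q^2Dn_j\ge G^2\ge DT/L$, so $T/(LQ^2)\le n_j\le T$. At most $M$ phases satisfy this. Hence $\sum_{j<J}G_j\le(4+M)G$.

Lemma 1 now gives
$$\bar R^*_T\le6+2G+28(4+M)LG+28\zeta T+416Mk\zeta T.$$
Finally, $LG\le2\sqrt{LkDT}$ and $k\zeta T\le k\alpha T+\sqrt{LkDT}$. ∎

### B.3 Analysis of FLE-LS

We use two standard inequalities.

*Self-normalized bound* (Abbasi-Yadkori et al. 2011, Theorem 1). Let $z_t$ be predictable vectors, let $\xi_t$ be conditionally centered and 1-sub-Gaussian, and let $W=\lambda I+\sum z_tz_t^\top$. With probability at least $1-\delta$,
$$\Big\|\sum\xi_tz_t\Big\|_{W^{-1}}^2\le2\log(1/\delta)+\log\det(W/\lambda).$$

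*Matrix Chernoff bound* (Tropp 2012). Let $Y_t$ be independent $d\times d$ matrices with $0\preceq Y_t\preceq\rho I$ and $\sum\mathbb EY_t=I$. Then $\sum Y_t\succeq I/2$, except with probability $d\,e^{-1/(8\rho)}$.

**Proof of Theorem 3** The algorithm uses only designs, matrix inversions and scans of the arms, so it runs in polynomial time. We may assume $T\ge D$ and $\sqrt k\beta<1/2$, since otherwise the bound is trivial.

Take $w^*$ as the reference vector. Fix $j<J$, write $n,\tau,\theta$ for $n_j,\tau_j,\theta_j$, and note that $n/2\ge G\ge D$. Put
$$\omega=\omega_{\bar V},\qquad\Omega=\mathbb E_A\frac1{\omega(A)},\qquad\bar\Sigma=\mathbb E_A\big[\omega(A)\Sigma_{S_j(A)}\big].$$

*Step 1: the tolerance.* Let $f_V=\omega_Vq_V^2=\min\{q_V^2,\theta q_V\}$. For $V\succeq DI$ this is at most 1, and it decreases as $V$ increases. Let $V_t$ be the matrix in force at round $t$ of the first half. That round multiplies $\det V$ by $1+f_{V_t}(A_t)$, so
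$$\sum_tf_{V_t}(A_t)\le2\log\det(\bar V/D)\le2d\log(1+T)\le D.$$
Since $A_t$ is independent of the past and $V_t\preceq\bar V$, it follows that $\mathbb E\,\mathbb E_Af_{\bar V}(A)\le2D/n=2\theta^2$. Also $1/\omega\le1+f_{\bar V}/\theta^2$. Hence
$$\mathbb E\Omega\le3,\qquad\mathbb EU_j\le3\tau. \tag{8}$$

*Step 2: the Gram matrix.* Condition on the play up to the middle of the phase, and let $\Phi=DI+\frac n2\bar\Sigma$. Over the second half, the matrices
$$Y_t=\Phi^{-1/2}\Big(\frac{2D}nI+\omega_tx_tx_t^\top\Big)\Phi^{-1/2}$$
are independent, have norm at most $2/D$, and have means summing to $I$. So, except with probability $de^{-D/16}\le T^{-3}$,
$$W\succeq\Phi/2\succeq\frac n4\bar\Sigma. \tag{9}$$

*Step 3: the estimate.* Let $v=\hat w_j-w^*$ and $\Xi=\|\sum\omega_tb_tx_t\|_{W^{-1}}$, with sums over $P_j$. Then
$$Wv=\sum\omega_t\epsilon_tx_t+\sum\omega_tb_tx_t-Dw^*.$$
Apply the self-normalized bound with $z_t=\sqrt{\omega_t}\,x_t$, $\xi_t=\sqrt{\omega_t}\,\epsilon_t$ and $\delta=T^{-3}$. Except with probability $T^{-3}$, we get $\|v\|_W\le2\sqrt D+\Xi$.

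Now use $(a-u)_+\le a^2/(4u)$, Lemma 2(2), (9) and $n\tau=G$:
$$\ell_j\le\frac{\mathbb E_A[\omega(A)\delta_j(A)^2]}{4\tau}\le\frac{k\,v^\top\bar\Sigma v}{2\tau}\le\frac{2k\|v\|_W^2}G\le\frac{16kD+4k\Xi^2}G. \tag{10}$$

*Step 4: the corruptions.* Let $\mathcal E$ be the intersection, over all $j<J$, of the events in Steps 2 and 3. In case (a) include (2), and in case (c) include the event constructed below for each phase. Then $\mathbb P(\mathcal E^c)\le4/T$. We claim that in each case
$$\mathbb E[\Xi^2\mathbb 1_{\mathcal E}]\le c(\beta^2n+D). \tag{11}$$
The phase ends before time $2n$. So in case (a), $\sum|b_t|\le2\alpha n$ on $\mathcal E$. In cases (b) and (c), at most $N=\lfloor2\eta n\rfloor$ of its rounds are corrupted, each by at most $2B$.

(a) The matrix $W$ dominates the matrix used to define $\omega_t$, so $\omega_t\|x_t\|_{W^{-1}}\le\theta$. Hence $\Xi\le2\alpha n\theta=2\alpha\sqrt{Dn}$.

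(b) By Cauchy–Schwarz, $\sum\omega_tb_t\langle z,x_t\rangle\le(\sum\omega_tb_t^2)^{1/2}\|z\|_W$ for every $z$. Hence $\Xi^2\le\sum b_t^2\le8\eta B^2n$.

(c) For $\mathcal I\subseteq P_j$, let $g_{\mathcal I}(z)^2=\sum_{t\in\mathcal I}\max_{x\in A_t}\langle z,x\rangle^2$. For a fixed set $\mathcal I$ and unit vector $z$, regularity gives
$$\mathbb E\exp\big(g_{\mathcal I}(z)^2/(\kappa\nu)^2\big)\le2^{|\mathcal I|}.$$
Apply Markov's inequality and take a union bound over the at most $(T+1)^N$ sets with $|\mathcal I|\le N$, and over a $\frac12$-net of the sphere with at most $5^d$ points. Each $g_{\mathcal I}$ is a seminorm, so the bound extends from the net to the sphere. Thus, except with probability $T^{-3}$, all such $\mathcal I$ and all unit $z$ satisfy
$$g_{\mathcal I}(z)^2\le c\kappa^2\nu^2(N\log T+D).$$
Taking $\mathcal I$ to be the set of corrupted rounds, Cauchy–Schwarz gives
$$\Big\|\sum\omega_tb_tx_t\Big\|_2^2\le cB^2N\kappa^2\nu^2(N\log T+D).$$
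Another application of Cauchy–Schwarz shows that, for unit $z$,
$$z^\top\bar\Sigma z\ge\mathbb E_A\Big[\omega(A)\min_{x\in A}\langle z,x\rangle^2\Big]\ge\nu^2/\Omega.$$
Together with (9), these give $\Xi^2\le c\,\Omega\kappa^2B^2(\eta^2n\log T+\eta D)$ on $\mathcal E$. Now (11) follows from (8) and $\kappa^2\eta B^2\le1$.

*Step 5: summing up.* By (10) and (11), for $j<J$,
$$\mathbb E[\ell_j\mathbb 1_{\mathcal E}]\le ck\big(D/G+\beta^22^j\big).$$
Let $i$ be the first index with $2^{-i}\le\sqrt k\beta$, or $i=J$ if $\beta=0$. Then $\sum_{j\le i}k\beta^22^j\le4\sqrt k\beta$. By (8), $\mathbb EU_i\le3\sqrt k\beta$ and $n_{j+1}\mathbb EU_j\le6G$. Since $J\le c\log T$, Lemma 1 yields
$$\bar R_T^*\le c\Big(G\log T+\frac{kDT}G\log T+\sqrt k\,\beta T\Big).$$
Substituting $G=\lceil\sqrt{kDT}\,\rceil$ completes the proof. ∎
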